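# Exact Conditions for Identifying Altruism and Intrinsic Rewards from Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that helps a partner may enjoy the task, or may care about the partner. Villin and Dimitrakakis proposed to tell these motives apart by observing agents in several groups. For $n+1$ agents playing in groups of $n$, they stated that a rank condition on the equilibrium dynamics is necessary and sufficient. We show that it is not sufficient, and give an exact criterion for any population, any family of groups and any altruism levels. If the criterion fails, identification is impossible in every game. If it holds, every equilibrium of almost every game with at least four states and three actions identifies altruism exactly and intrinsic rewards up to constants. For almost all altruism levels, two groups per agent suffice with three states and three actions, and none of these numbers can be lowered. In larger games, the same observations identify individual discount factors and a separate altruism weight for every partner in every group.

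## 1 Introduction

Multi-agent inverse reinforcement learning (MAIRL) infers what agents want from how they interact. When agents care about each other, their choices reflect a mixture of everyone's preferences. An assistant that cannot undo this mixture does not know whom its actions benefit.

Villin and Dimitrakakis [17] model the mixture with one altruism level per agent. Their main theorem concerns $n+1$ agents, each observed in two groups of size $n$, with known discount and entropy parameters. It asserts that altruism and intrinsic rewards are identifiable if and only if the dynamics induced by each agent's partners satisfy a rank condition.

That statement needs a correction. If all agents have altruism $-1$, adding the same function of the state to every intrinsic reward changes no effective reward. Yet the rank condition holds in almost every such game, as we prove. We therefore determine when regrouping does identify preferences, and how much more it can reveal.

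**Contributions.**

1. We prove that equilibrium policies generically avoid any given polynomial relation with the game (Proposition 1). Conditions on induced dynamics can thus be proved instead of assumed.
2. We give an exact identification criterion for every family of groups and every altruism vector (Theorem 1). For $m>n$ agents, $\lceil 2m/n\rceil$ groups are typically necessary and sufficient.
3. We show that two groups per agent can fail on an open set of games with two states or two actions, and that three then suffice (Theorem 2).
4. We recover partner- and group-specific altruism and unknown discount factors by linear algebra, under conditions checkable from the observations (Theorem 3). In the model of [17], this also allows unknown individual entropy parameters.

All proofs are in Appendix A.

## 2 Related Work

*Identifiability in IRL* is known to improve when dynamics vary. Two environments determine a reward up to a constant under a rank condition [4, 14], which can be met by perturbing the dynamics [16]. Obtaining this variation from groups is the idea of [17], whose model we use. The closest later work is by Liu and Lin [13], who count the kernels and rival policies needed to identify one player's payoff. Their problem is linear for a known discount factor, and rival policies are part of the design. Ours is bilinear, and all policies are equilibria of the unknown rewards. Other work treats feasible reward sets [8], zero-sum games with linear features [12, 18], and Stackelberg games [2].

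*Altruism* as a weight on others' welfare follows Sawyer [15]. Cao, Dayanıklı and Shi [5] identify an altruism level and a cost coefficient in a linear-quadratic mean field game. We allow heterogeneous agents with arbitrary tabular rewards.

*Genericity arguments* supply our tools. Using Sard's theorem to obtain regular equilibria goes back to Harsanyi [9], and we combine it with Ax's transcendence theorem [1]. Our redundancy condition resembles Hendrickson's condition for global rigidity [10]. The proof of Theorem 2(c) adapts Connelly's tangent-space argument [6].

## 3 Preliminaries

**Markov games.** There are $S\ge2$ states, $n\ge2$ players and $A\ge2$ actions $a^1,\dots,a^A$. As in [17], the kernel $T(\cdot\mid s,\mathbf a)$ is invariant under permutations of the joint action $\mathbf a$.

**Agents and groups.** A *design* is a set of distinct $n$-element groups of agents from $[m]=\{1,\dots,m\}$. Agent $i$ belongs to $d_i$ groups. Let $I$ be the set of pairs $(g,i)$ with $i\in g$, and $I_U$ the set of those with $i\in U$. The *partner graph* joins agents that share a group.

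**Optimality.** Agent $i$ has a discount factor $\gamma_i\in(0,1)$, an entropy parameter $\beta_i>0$, and a reward $R_{g,i}$ in group $g$. In a quantal response equilibrium (QRE), each stationary policy $\pi_{g,i}$ maximises

$$\mathbb E\sum_{t\ge0}\gamma_i^t\big(R_{g,i}(s_t,\mathbf a_t)+\beta_i^{-1}H_{g,i}(s_t)\big)$$

from every state, given the other policies. Here $H_{g,i}(s)$ is the entropy of $\pi_{g,i}(\cdot\mid s)$. A *profile* $\pi$ consists of one QRE per group. Profiles exist by Brouwer's theorem, and we do not assume uniqueness.

**Operators.** For $v\in\mathbb R^S$, let $P_gv(s)$ be the expectation of $v$ at the next state in group $g$. Let $P_{g,i}v(s,a)$ be this expectation when $i$ plays $a$. For a state-action function $y$, put $\nabla y(s,a)=y(s,a)-y(s,a^1)$ for $a\ne a^1$. Define

$$D_{g,i}=\nabla P_{g,i},\qquad K_{g,i}=\gamma_iD_{g,i}(\mathrm{Id}-\gamma_iP_g)^{-1}.$$

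Both vanish on constants, so they act on $Z=\mathbb R^S/\mathbb R\mathbf 1\cong\mathbb R^{S-1}$.

## 4 Problem Formulation

### 4.1 Altruism-Structured Rewards

Agent $i$ has an intrinsic reward $r_i(s,a_i)$ and an effective reward

$$R_{g,i}(s,\mathbf a)=\sum_{k\in g}W^g_{ik}\,r_k(s,a_k),\qquad W^g_{ii}=1 .$$

The *altruism scale* model of [17] is the case

$$W^g_{ik}=\mu_i:=\frac{\lambda_i}{n-1}\qquad(k\ne i).$$

We place no bounds on $r$ or $\lambda$. We write

$$z_{g,i}(s)=\sum_a\pi_{g,i}(a\mid s)\,r_i(s,a),\qquad w_{g,i}=\sum_{k\in g\setminus i}z_{g,k}.$$

### 4.2 Objective

The observer knows $T$ and a profile. Unless stated otherwise, we use the altruism scale with known common $\gamma$ and $\beta$, and rescale rewards so that $\beta=1$.

A pair $(\tilde r,\tilde\lambda)$ *explains* $\pi$ if $\pi$ is a profile for it. The profile *identifies* $(r,\lambda)$ if every explanation has $\tilde\lambda=\lambda$ and $\tilde r_i-r_i$ constant for each $i$.

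A design is *identifying at $\lambda$* if, for almost every $(T,r)$, every profile identifies $(r,\lambda)$. "Almost every" refers to Lebesgue measure on permutation-invariant kernels and intrinsic rewards.

## 5 Identifying Altruism and Intrinsic Rewards

### 5.1 QRE Policies

In this subsection the weights and discount factors are arbitrary, and $\beta_i=1$. By the soft Bellman equations [4], $\pi$ is a profile exactly when there are $V_{g,i}\in\mathbb R^S$ with

$$\log\pi_{g,i}=r_i+\sum_{k\in g\setminus i}W^g_{ik}z_{g,k}+\gamma_iP_{g,i}V_{g,i}-V_{g,i}.\tag{1}$$

A state-action function is determined by its policy average and its action differences. Hence (1) is equivalent to

$$V_{g,i}=H_{g,i}+\sum_{k\in g}W^g_{ik}z_{g,k}+\gamma_iP_gV_{g,i},\qquad \nabla\log\pi_{g,i}=\nabla r_i+\gamma_iD_{g,i}V_{g,i}.\tag{2}$$

Eliminating the values, as in Hotz and Miller [11], gives

$$\nabla\log\pi_{g,i}-K_{g,i}H_{g,i}=\Phi_{g,i}:=\nabla r_i+K_{g,i}\sum_{k\in g}W^g_{ik}z_{g,k}.\tag{3}$$

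The explanations of a profile are therefore the parameters that give the true value of $\Phi$. A profile is *regular* if the Jacobian of the system (3) with respect to $\pi$ is invertible.

The policies in (3) are outcomes of the game, so we cannot choose them to make a determinant nonzero. Our first result lets us reason as if we could. Polynomials are taken on the affine space in which probabilities sum to one.

**Proposition 1.** *Fix the design, weights and discount factors. Let $p$ be a nonzero polynomial in $(T,r,\pi,V)$, regarded as independent variables. For almost every $(T,r)$, every profile is regular and satisfies $p\ne0$. The same holds for a nonzero polynomial in $(z,V)$, or in $w$.*

The *rank condition* of [17], for distinct groups $g,h\ni i$, says that

$$v-\gamma_iP_{g,i}v=v'-\gamma_iP_{h,i}v'\quad\Longrightarrow\quad v=v'\text{ is constant}.$$

We call a profile *separating* if, for all such $i,g,h$,

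$$D_{g,i}v=D_{h,i}v'\quad\Longrightarrow\quad v=v'=0\text{ in }Z.$$

**Proposition 2.** *For almost every $(T,r)$, every profile satisfies all the rank conditions. If $A\ge3$ or $S=2$, every profile is also separating.*

### 5.2 Known Altruism

The remaining ambiguity is governed by the $|I|\times m$ matrix $C(\lambda)$ defined by

$$(C(\lambda)f)_{g,i}=f_i+\mu_i\sum_{k\in g\setminus i}f_k .$$

We apply it state by state when the $f_i$ are functions of the state.

**Proposition 3.** *Let $\pi$ be a profile for $(r,\lambda)$. If $f\in(\mathbb R^S)^m$ and $\tilde\lambda$ satisfy*

$$(C(\tilde\lambda)f)_{g,i}+(\tilde\mu_i-\mu_i)\,w_{g,i}=0\ \text{ in }Z\qquad\text{for all }(g,i)\in I,\tag{4}$$

*then $(r+f,\tilde\lambda)$ explains $\pi$. If $\pi$ is separating, every explanation has this form.*

With known altruism, a separating profile thus determines the intrinsic rewards up to constants if and only if $C(\lambda)$ has rank $m$.

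### 5.3 Latent Altruism

Latent altruism also requires some redundancy in this matrix.

**Theorem 1.** *Fix any design and any $\lambda\in\mathbb R^m$, and consider the following conditions.*

- **(C1)** *Every agent belongs to at least two groups.*
- **(C2)** *$C(\lambda)$ has rank $m$.*
- **(C3)** *For every agent $i$, some row $(g,i)$ of $C(\lambda)$ is a linear combination of the other rows of $C(\lambda)$.*

*(a) If one condition fails, then for every $(T,r)$ no profile identifies $(r,\lambda)$, even locally.*

*(b) If all three hold, $S\ge4$ and $A\ge3$, then the design is identifying at $\lambda$.*

**Intuition.** Separation leaves only the state-dependent shifts in (4). A false altruism level creates an error proportional to the partners' rewards, and the shifts must cancel it in all of the agent's groups. The three conditions leave a surplus of equations at each state. A few states then give more equations than there are altruism levels to adjust.

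Condition (C3) does not follow from the other two. It alone fails for the groups $\{1,3,4\},\{2,3,4\},\{1,5,6\},\{2,5,6\}$ with $\lambda=(1,0,-2,-2,-2,-2)$. In the main cases, however, the criterion simplifies.

**Corollary 1.** *Let $S,A\ge3$.*

*(a) For every $\lambda\in(-1,n-1)^m$, and for almost every $\lambda\in\mathbb R^m$, a design is identifying if and only if (C1) holds. For $m>n$, the smallest such design has $\lceil2m/n\rceil$ groups.*

*(b) In the cooperative case $\lambda\equiv n-1$, a design is identifying if and only if (C1) holds and its group-agent incidence matrix has rank $m$. At least $m$ groups are needed.*

*(c) In the zero-sum case $\lambda\equiv-1$, no design is identifying.*

Both thresholds in $S,A\ge3$ are sharp.

**Theorem 2.** *Let the design satisfy (C1) and have a connected partner graph.*

*(a) Suppose $\min(S,A)=2$ and all $d_i=2$. On a nonempty open set of $(T,r,\lambda)$, some profile has an explanation with $\tilde\lambda\neq\lambda$.*

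*(b) If $S=2$ and some $d_i\ge3$, the design is identifying at almost every $\lambda$.*

*(c) If $A=2$ and all $d_i\ge3$, the design is identifying at almost every $\lambda$.*

Together with Proposition 2, Corollary 1(c) disproves the sufficiency claim of [17, Theorem 1]. Theorem 2(a), applied to three agents in pairs, gives a set of counterexamples of positive measure. The argument in [17] excludes the possible compensations one at a time, whereas these examples change several parameters jointly.

## 6 A Direct Method for Partner-Specific Altruism

We now let all weights $W^g_{ik}$, discount factors $\gamma_i$ and entropy parameters $\beta_i$ be unknown. Replacing $r_i$ by $\beta_ir_i$, $W^g_{ik}$ by $\beta_iW^g_{ik}/\beta_k$, and $\beta_i$ by $1$ preserves the equilibria. In general, only these *normalised* parameters can be recovered. We compute them in three steps.

1. For each $i$, solve $\nabla\log\pi_{g,i}=\nabla r_i+D_{g,i}X_{g,i}$, over all $g\ni i$, for $\nabla r_i$ and $X_{g,i}\in Z$. Put
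$$Y_{g,i}=H_{g,i}+P_gX_{g,i},\qquad E_g=\operatorname{span}\{X_{g,k},Y_{g,k}:k\in g\}\subseteq Z.$$
2. For distinct $g,h\ni i$, compute $z_{g,i}-z_{h,i}$ from $\nabla r_i$ and the policies. Decompose it in $E_g\oplus E_h$ and take the first component as $z_{g,i}$. Together with $\nabla r_i$, this gives $r_i$ up to a constant.
3. Solve $Y_{g,i}=\gamma_i^{-1}X_{g,i}-\sum_{k\in g}W^g_{ik}z_{g,k}$ for $\gamma_i^{-1}$ and the weights.

**Theorem 3.** *Assume (C1).*

*(a) Suppose the profile is separating, and $\dim(E_g+E_h)=4n$ for all distinct intersecting groups $g,h$. Then each step has a unique solution. The method recovers the discount factors and normalised weights exactly, and the normalised intrinsic rewards up to constants.*

*(b) If $A\ge3$, $S\ge4n+1$ and every $W^g$ is invertible, these hypotheses hold at every profile for almost every $(T,r)$.*

*(c) If $S<n$, the normalised weights are never identified.*

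The hypotheses in (a) depend only on the observations, and (c) shows that a number of states linear in $n$ is needed. Under the altruism scale, the normalisation can be undone.

**Corollary 2.** *Assume (C1), the hypotheses of Theorem 3(a), and the altruism scale with all $\lambda_i\ne0$. Let the partner graph be connected and not bipartite. Then all $\lambda_i$, $\gamma_i$ and ratios $\beta_i/\beta_k$ are identified. The intrinsic rewards are identified up to constants and one common positive factor.*

For $n\ge3$, the partner graph is never bipartite.

## 7 Conclusion

In almost every game with at least four states and three actions, identification is decided by the groups and the altruism levels alone. Two groups per agent are typically enough, and in larger games they reveal partner-specific altruism as well.

We have not classified designs that mix twice-observed and more frequently observed agents when $A=2$ and $S\ge3$. Our results also concern exact policies, and a particular structured game may lie in the exceptional null set. Proposition 3 and Theorem 3(a) still apply to such a game when their hypotheses hold.

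## Appendix A. Omitted Proofs

We use the following published results.

**Ax's theorem** [1, Theorem 3]. Let $y_1,\dots,y_N$ be real-analytic functions on an open ball, with no nontrivial rational linear combination constant. Let $q$ be the generic rank of their Jacobian. Then $\mathbb R(y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})$ has transcendence degree at least $N+q$ over $\mathbb R$.

**Semialgebraic sets** [3, 7]. The image of a semialgebraic set under a semialgebraic map is semialgebraic, of no larger dimension. A semialgebraic set either has interior points or lies in the zero set of a nonzero polynomial. A semialgebraic family of nonempty sets over an open set has a $C^1$ selection on some nonempty open subset.

### Proof of Proposition 1

We may restrict to positive kernels. Let $\theta\in\mathbb R^b$ be affine coordinates for $(T,r)$, and write $r_g=(r_k)_{k\in g}$.

**Step 1: analytic branches.** Fix $g$. Given $T$, positive policies $\pi_g$ and arbitrary averages $z_g$, equation (3) determines $\nabla r_g$, and hence $r_g$. This defines an analytic map

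$$\Psi_g:(T,\pi_g,z_g)\longmapsto(T,r_g)$$

between convex open sets of equal dimension. Its fibres are the sets of QREs, and its regular points are the regular QREs.

By Sard's theorem, all profiles are regular for almost every $\theta$. Cover the regular points of each $\Psi_g$ by countably many open sets on which it has an analytic inverse. Every regular profile then lies on one of countably many analytic *branches* $\theta\mapsto\pi(\theta)$, each defined on a ball, with $\pi_g$ depending only on $(T,r_g)$.

A nonzero analytic function on a ball has a null zero set. It therefore suffices to show that $\theta$, $V$ and the free coordinates of $\pi$ are algebraically independent on each branch.

**Step 2: the log-probabilities are linearly independent modulo constants.** Suppose that $\sum_gG_g$ is constant on a branch, where

$$G_g=\sum_{i\in g}\sum_{s,a}c_{g,i}(s,a)\log\pi_{g,i}(a\mid s).$$

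Fix $g$. Every other group omits a member of $g$. Hence $G_g$ has the following property:

$(\ast)$ Every mixed derivative taken once in the rewards of each member of $g$ vanishes.

In the coordinates $(T,\pi_g,z_g)$, such a derivative is an analytic function divided by a power of $\det d\Psi_g$. The domain of $\Psi_g$ is connected, so $(\ast)$ holds near every regular QRE of $g$.

Fix states $s_0\ne s_1$ and an action $a_0$. Consider the kernels

$$T_\varepsilon(\cdot\mid s,\mathbf a)=\tfrac1S\mathbf 1+\varepsilon\,\mathbb 1[s=s_0,\ \mathbf a=(a_0,\dots,a_0)]\,(e_{s_1}-e_{s_0}).$$

At $\varepsilon=0$ we have $K_{g,k}=0$. The QRE is then $\sigma_k=\operatorname{softmax}r_k$, and it is regular. By (2), $V_{g,i}=H_{g,i}+\sum_kW^g_{ik}z_{g,k}$ up to a constant.

Put $x_k=\sigma_k(a_0\mid s_0)$. Differentiating $\pi_{g,i}=\operatorname{softmax}(r_i+\gamma_iP_{g,i}V_{g,i})$ gives

$$\partial_\varepsilon G_g\big|_{0}=\sum_{i\in g}\gamma_i\Big(c_{g,i}(s_0,a_0)-x_i\sum_ac_{g,i}(s_0,a)\Big)\big(V_{g,i}(s_1)-V_{g,i}(s_0)\big)\prod_{k\in g\setminus i}x_k .$$

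This function of $r_g$ satisfies $(\ast)$. The property survives the changes of coordinates $r_k\leftrightarrow(\sigma_k,z_{g,k})$, because each involves only one agent.

In these coordinates, differentiate in $\sigma_i(\cdot\mid s_1)$, at a point and in a direction where its entropy has nonzero derivative. Only the $i$-th summand survives. Then differentiate in $x_k$ for every $k\ne i$. We obtain

$$c_{g,i}(s_0,a_0)=x_i\sum_ac_{g,i}(s_0,a)\qquad\text{for all }x_i\in(0,1).$$

Thus $c_{g,i}(s_0,a_0)=0$. Since $g,i,s_0,a_0$ were arbitrary, $c=0$.

**Step 3: algebraic independence.** Apply Ax's theorem to the $N=|I|SA$ log-probabilities. The field $\mathbb R(\log\pi,\pi)$ has transcendence degree at least $N+q$. Over the field of meromorphic functions, the gradients of its generators span a space of dimension $q$.

Choose $b-q$ coordinates of $\theta$ whose gradients are independent modulo that space. An element algebraic over a field has its gradient in the span of the gradients of the field's generators. Each chosen coordinate therefore raises the transcendence degree by one, and

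$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\theta,\log\pi,\pi)\ge N+b .$$

By (1), this field is contained in $\mathbb R(\theta,\pi,V)$. The latter has $b+|I|S(A-1)+|I|S=b+N$ generators, which must then be algebraically independent.

For the last assertion, take $r_k(s,a)=\mathbb 1[a=a^1]$, so that $z_{g,k}=\pi_{g,k}(a^1\mid\cdot)$. The polynomial map from the independent variables to $(z,V)$ is thus onto. The linear map $z\mapsto w$ is invertible because $n\ge2$. Nonzero polynomials in $(z,V)$ or in $w$ therefore pull back to nonzero polynomials. ∎

### Proof of Proposition 2

Each property holds when a suitable minor, polynomial in $(T,\pi)$, is nonzero. By Proposition 1, it suffices to give one example for each $i,g,h$, and the policies need not be equilibria. Let the partners of $i$ always play $a^1$ in $g$ and $a^2$ in $h$.

Consider the kernel that stays at the current state if all actions agree, and otherwise moves to a fixed state $s_0$.

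In the rank condition, the equation at $s_0$ gives $v(s_0)=v'(s_0)$. Subtract this constant from both vectors. The actions $a^1,a^2$ then give $(1-\gamma_i)v=v'$ and $v=(1-\gamma_i)v'$, so $v=v'=0$.

For separation, normalise $v(s_0)=v'(s_0)=0$. Then

$$P_{g,i}v(s,a)-P_{h,i}v'(s,a)=\mathbb 1[a=a^1]\,v(s)-\mathbb 1[a=a^2]\,v'(s).$$

If $A\ge3$, this is independent of $a$ only when $v=v'=0$. Taking $v'=0$ also shows that $D_{g,i}$ is injective on $Z$ for generic $(T,\pi)$, for every $A\ge2$.

If $S=2$, use a different kernel. From state $j\in\{1,2\}$, move to state $2$ if everyone plays $a^j$, and to state $1$ otherwise. Then $D_{g,i}$ is nonzero exactly at state $1$, and $D_{h,i}$ exactly at state $2$. This gives separation. ∎

### Proof of Proposition 3

Let $\eta_{g,i}\in Z$ be the change in $z_{g,i}+\mu_iw_{g,i}$ when $(r,\lambda)$ is replaced by $(\tilde r,\tilde\lambda)$. By (3), the new pair explains $\pi$ exactly when

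$$\nabla(\tilde r_i-r_i)+K_{g,i}\eta_{g,i}=0\qquad\text{for all }(g,i).$$

If $\tilde r=r+f$ with $f$ depending only on the state, then $\eta_{g,i}$ is the left side of (4). This proves the first claim.

For the converse, separation is understood for designs in which every agent has two groups. For distinct $g,h\ni i$ we get $K_{g,i}\eta_{g,i}=K_{h,i}\eta_{h,i}$. The resolvents are invertible on $Z$, so separation gives $\eta_{g,i}=0$. Hence $\nabla(\tilde r_i-r_i)=0$, and (4) follows. ∎

### Proof of Theorem 1

Write $C=C(\lambda)$, and let $e_{g,i}$ be the standard basis of $\mathbb R^I$. Row $(g,i)$ is a combination of the other rows if and only if $e_{g,i}\notin\operatorname{im}C$.

**Part (a).** Suppose (C1) fails. An unobserved agent is not identified. If $i$ belongs only to $g$, add any $\delta$ to $\mu_i$. Add to $r_i$ the function with zero $\pi_{g,i}$-average and action differences $-\delta K_{g,i}w_{g,i}$. This preserves $z$ and $\Phi$.

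Suppose (C2) fails. Take $0\ne u\in\ker C$ and a nonconstant $\phi\in\mathbb R^S$. Then $f_k=u_k\phi$ and $\tilde\lambda=\lambda$ solve (4).

Suppose (C3) fails for $i$. There is a subspace that $C$ maps isomorphically onto $\mathbb R^{I_{\{i\}}}$. Change only $\lambda_i$, by a small amount. The other agents' rows are unchanged, so $C(\tilde\lambda)$ still maps this subspace onto $\mathbb R^{I_{\{i\}}}$. Equation (4) can then be solved state by state.

In each case the perturbation can be arbitrarily small.

**Part (b).** For nonempty $U\subseteq[m]$, define

$$N_U=\{f\in\mathbb R^m:(Cf)_{g,k}=0\text{ whenever }k\notin U\},\qquad c(U)=|I_U|-\dim N_U.$$

We use two lemmas.

**Lemma 1.** *Assume (C1), (C2), and either $A\ge3$ or $S=2$. If $(S-1)c(U)>|U|$ for all nonempty $U$, the design is identifying at $\lambda$.*

*Proof.* By Propositions 2 and 3, it suffices to study (4). If $\tilde\lambda=\lambda$, (C2) gives $f=0$ in $Z^m$.

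Otherwise let $U=\{i:\tilde\lambda_i\ne\lambda_i\}$. Each of the $S-1$ coordinates of $f\in Z^m$ lies in $N_U$, and

$$w_{g,i}=-\frac{(C(\tilde\lambda)f)_{g,i}}{\tilde\mu_i-\mu_i}\qquad\text{for }(g,i)\in I_U.$$

So $w|_{I_U}$ lies in a semialgebraic set, independent of $(T,r)$, of dimension at most

$$|U|+(S-1)\dim N_U<(S-1)|I_U|.$$

A nonzero polynomial vanishes on this set. Apply Proposition 1 to the product of these polynomials over all $U$. ∎

For $\mu_k\ne1$ put $\kappa_k=\mu_k/(\mu_k-1)$. For a set $B$ of such agents put $\alpha(B)=1-\sum_{k\in B}\kappa_k$. Given $U$, call a group $g$ *loose* if no $k\in g\setminus U$ has $\mu_k=1$ and $\alpha(g\setminus U)=0$.

**Lemma 2.** *Assume (C1) and (C2). If no loose group meets $U$, then $c(U)\ge|U|$. If (C3) holds, then $c(U)\ge|U|/2$ in all cases.*

*Proof.* For $f\in N_U$ put $F_g=\sum_{k\in g}f_k$. For $k\in g\setminus U$ we have

$$(1-\mu_k)f_k+\mu_kF_g=0.\tag{5}$$

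If some such $k$ has $\mu_k=1$, then $F_g=0$. Otherwise $f_k=\kappa_kF_g$ for all of them, and

$$\alpha(g\setminus U)\,F_g=\sum_{i\in g\cap U}f_i.\tag{6}$$

Thus $F_g$ is a linear function of $f_U$ unless $g$ is loose. Let $\mathcal L$ be the set of loose groups meeting $U$. The numbers $f_U$ and $(F_g)_{g\in\mathcal L}$ determine $Cf$, and hence $f$ by (C2). We bound $\dim N_U$ by counting equations on these numbers.

*Equations on $f_U$.* Order $U$, and let $n_i$ count the groups in $\mathcal L$ whose first member in $U$ is $i$. For $g\in\mathcal L$, equation (6) involves only $f_U$. Choosing one such group for each $i$ with $n_i\ge1$ gives a triangular system. If there are $\rho$ further independent equations, then

$$\dim N_U\le\sum_{i\in U}\max(n_i,1)-\rho.$$

Since $d_i\ge2$, this gives

$$c(U)\ge\#\{i\in U:n_i<d_i\}+\rho.\tag{7}$$

If $\mathcal L$ is empty, the first claim follows.

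Let $U_0$ consist of the agents in $U$ whose groups are all loose and contain no other member of $U$. Every other agent of $U$ has $n_i<d_i$ in the chosen order or in its reverse. For one of these two orders, the first term of (7) is at least $|U\setminus U_0|/2$. It remains to obtain $\rho\ge|U_0|/2$.

*Equations between groups.* Link two groups if they share an agent $k\notin U$ with $\mu_k\neq0$. By (5), $F$ is constant on each connected class of groups. We claim that each $i\in U_0$ has a group $g_i$ whose class contains another group $h_i$ that meets $U$ or is not loose.

Suppose not. Take any $g\ni i$, with class $\mathcal C$. All groups of $\mathcal C$ are loose, and only $g$ meets $U$. Define $u_k=\kappa_k$ if $k\notin U$ belongs to a group of $\mathcal C$, and $u_k=0$ otherwise.

The sum of $u$ over a group of $\mathcal C$ is $1$, by looseness. Its sum over any other group is $0$, because an agent with $u_k\neq0$ has all its groups in $\mathcal C$. It follows that $Cu=\mu_ie_{g,i}$. As $u\ne0$, (C2) gives $\mu_i\ne0$. Hence $e_{g,i}\in\operatorname{im}C$ for every $g\ni i$, contradicting (C3).

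The claim gives equations $F_{g_i}=F_{h_i}$ for $i\in U_0$, where the $g_i$ are distinct members of $\mathcal L$. Restrict these equations to the columns $(F_{g_i})_{i\in U_0}$. Each row has at most two nonzero entries and no column is zero, so the rank is at least $|U_0|/2$. The earlier equations do not involve these columns. Hence $\rho\ge|U_0|/2$. ∎

For $S\ge4$, Lemma 2 gives $(S-1)c(U)\ge3|U|/2>|U|$. Lemma 1 completes the proof of Theorem 1. ∎

### Proof of Corollary 1

Necessity follows from Theorem 1(a). For $S\ge3$, Lemmas 1 and 2 give sufficiency under (C1) and (C2), provided that for each $U$ no loose group meets $U$.

(a) If $-1<\lambda_k<n-1$, then $\kappa_k<1/n$. Hence $\alpha(B)\ne0$ for every subset $B$ of a group. The same conclusion holds for almost every $\lambda$, so no group is loose. If $Cf=0$, then (6) with $U=\emptyset$ gives $F_g=0$, and (5) gives $f=0$. Thus (C1) implies (C2).

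Condition (C1) requires at least $2m/n$ groups. To attain the ceiling, place the agents on a circle and take consecutive blocks of $n$ until it is covered twice. If $n$ divides $m$, shift the second lap by one position. The resulting groups are distinct.

(b) All $\mu_k$ equal $1$, and $\alpha(\emptyset)=1$, so no group is loose. The rows of $C$ are the incidence vectors of the groups.

(c) Here $C\mathbf 1=0$. ∎

### Proof of Theorem 2

**Part (a), two states.** Now $Z=\mathbb R$, and (4) has $2m$ equations in $2m$ unknowns. Take an agent $i$ with groups $g,g_i$, and an agent $k\in g\setminus g_i$ with groups $g,g_k$. They share only $g$.

At $\lambda=0$, set $f_j=\tilde\mu_j=0$ for $j\ne i,k$, and

$$f_i=w_{g_k,k}-w_{g,k},\quad f_k=w_{g_i,i}-w_{g,i},\quad \tilde\mu_i=-\frac{f_i}{w_{g_i,i}},\quad\tilde\mu_k=-\frac{f_k}{w_{g_k,k}}.$$

Substitution verifies (4). Put $\tilde w_{h,j}=w_{h,j}+\sum_{l\in h\setminus j}f_l$. By Propositions 1 and 2, there is a game with a regular separating profile such that:

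- $f_i$, $f_k$ and both denominators are nonzero;
- the two values of $\tilde w_{h,j}$ differ for each $j\ne i,k$.

The linearisation of (4) at this solution is

$$\dot f_j+\tilde\mu_j\sum_{l\in h\setminus j}\dot f_l+\tilde w_{h,j}\,\dot\mu_j=0\qquad\text{for all }(h,j).$$

For $j\ne i,k$ it gives $\dot f_j=\dot\mu_j=0$. Since $\tilde w_{g,i}=\tilde w_{g_i,i}$, subtracting the two equations of $i$ gives $\dot f_k=0$. Likewise $\dot f_i=0$, and then $\dot\mu_i=\dot\mu_k=0$.

By the implicit function theorem, both the profile and the second explanation persist for all nearby $(T,r,\lambda)$.

**Part (a), two actions.** Start from the preceding example with $S=A=2$. Take each $r_j$ modulo constants. The Jacobian of $\Phi$ in $(r,\mu)$ is then square. It is invertible at the second explanation, because separation reduces its kernel to that of the linearisation above.

Add $S-2$ new states, leaving the old transitions unchanged. At a new state, the game stays with probability $\varepsilon$ if everyone plays $a^2$. In all other cases it moves to a fixed old state. Choose the true rewards at new states so that $\operatorname{softmax}r_j$ gives $a^2$ probability $x_j\in(0,1)$.

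At $\varepsilon=0$, these policies extend the profile, which remains regular by block triangularity. The profile therefore continues to small $\varepsilon>0$, unchanged at the old states.

The rows of $\Phi$ at old states involve no new rewards. The rows at a new state involve no other new state. Their $2m\times2m$ block for that state's rewards, at $\tilde\mu$, is

$$y\longmapsto\nabla y_j+\varepsilon\gamma\Big(\frac{x_h}{x_j}+o(1)\Big)\Big(\bar y_{h,j}+\tilde\mu_j\sum_{l\in h\setminus j}\bar y_{h,l}\Big),$$

where $x_h=\prod_{l\in h}x_l$ and bars denote policy averages. Substitute $y_j(a^1)=u_j$ and $\nabla y_j=\varepsilon\gamma b_j/x_j$, and divide row $(h,j)$ by $\varepsilon\gamma/x_j$. As $\varepsilon\to0$, the block converges to

$$(u,b)\longmapsto b_j+x_h\,(C(\tilde\lambda)u)_{h,j}.$$

For generic $x$, the products $x_h$ are distinct. A kernel vector then has $u_j=b_j=0$ for $j\ne i,k$. Eliminating $b_i,b_k$ leaves a system with determinant

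$$(x_g-x_{g_i})(x_g-x_{g_k})-\tilde\mu_i\tilde\mu_kx_g^2 .$$

This polynomial is nonzero, since it is nonconstant in $t$ when $x_l=1$ on $g$ and $x_l=t$ elsewhere. The blocks are therefore invertible for generic $x$ and small $\varepsilon>0$.

We can thus extend $\tilde r$ to the new states so that $\Phi(\tilde r,\tilde\mu)=\Phi(r,0)$. The full Jacobian at $(\tilde r,\tilde\mu)$ is block triangular and invertible. The implicit function theorem again gives an open neighbourhood, which contains positive kernels.

**Part (b).** For almost every $\lambda$, no $\mu_k$ is $0$ or $1$, and the numbers $\alpha(B)$, $B\subseteq[m]$, are nonzero and distinct. As before, (C2) holds and each $f\in N_U$ is determined by $f_U$.

If $U=[m]$, then $c(U)=|I|-m>m$. Otherwise, by connectivity, some $k\notin U$ belongs to a group $g$ that meets $U$. Let $h$ be another group of $k$. Equations (5) and (6) give

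$$\frac{\sum_{i\in g\cap U}f_i}{\alpha(g\setminus U)}=\frac{\sum_{i\in h\cap U}f_i}{\alpha(h\setminus U)}.$$

This equation is nontrivial, because either $g\cap U\ne h\cap U$ or the denominators differ. Hence $\dim N_U<|U|$ and $c(U)>|U|$. Lemma 1 applies.

**Part (c).** By (b), we may assume $S\ge3$. Treat $(T,\pi)$ as independent variables, take each $r_i$ modulo constants, and write

$$\Phi(r,\mu)=Lr+\sum_i\mu_iL_i'r.$$

Here $L$ is block diagonal, with one block $L_i$ per agent. The vector $L_i'r$ equals $K_{g,i}w_{g,i}$ in the rows $(g,i)$ and vanishes elsewhere. We first find a reward vector $x$ for which

$$M=[\,d\Phi(r,\mu),\ L_1'x,\dots,L_m'x\,]$$

generically has full column rank. At $\mu=0$, this matrix has diagonal blocks $[L_i,L_i'r,L_i'x]$ and no other entries. Keep only the rows of three groups for each $i$.

By the proof of Proposition 2, for generic $(T,\pi)$ the rank conditions hold and every $K_{g,i}$ is injective. If $L_iy=0$, then $y=v_g-\gamma P_{g,i}v_g$ for each retained group, where $v_g=(\mathrm{Id}-\gamma P_g)^{-1}\bar y_{g,i}$. The rank condition makes $y$ constant, so $L_i$ is injective.

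The indicator vectors of the three sets $g\setminus i$ are linearly independent. Indeed, they have the same positive sum, and three distinct vertices of a cube are not collinear. State-only rewards can therefore give the three $w_{g,i}$ arbitrary values. Thus $\operatorname{im}L'_i=\bigoplus_g\operatorname{im}K_{g,i}$ has dimension $3(S-1)$.

If $L_iy$ lies in this space, then $\nabla y\in\operatorname{im}K_{g,i}$. Such $y$ form a space of dimension at most $2(S-1)$. So $\operatorname{im}L_i'$ has dimension at least $S-1\ge2$ modulo $\operatorname{im}L_i$, and generic $r,x$ make all blocks injective. Fix such an $x$. Since $M$ is rational, it has full column rank for almost every $(T,\pi,r,\mu)$.

Now fix $(T,\pi)$ for which this holds at almost every $\xi=(r,\mu)$. Suppose that a set of positive measure of points $\xi$ share their value of $\Phi$ with another point. Semialgebraic selection gives a $C^1$ map $\psi$ on an open set, with $\psi(\xi)\ne\xi$ and $\Phi\circ\psi=\Phi$.

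Choose $\xi$ in this set where $M$ has full column rank, and write $\psi(\xi)=(\tilde r,\tilde\mu)$. The chain rule gives $\operatorname{im}d\Phi(\xi)\subseteq\operatorname{im}d\Phi(\psi(\xi))$. Equality holds because $d\Phi(\xi)$ is injective. Applying both differentials to $(x,0)$ and subtracting gives

$$\sum_i(\tilde\mu_i-\mu_i)L_i'x\in\operatorname{im}d\Phi(\xi).$$

The rank of $M$ forces $\tilde\mu=\mu$. The linear map $\Phi(\cdot,\mu)$ is injective, so $\tilde r=r$, a contradiction.

The non-identified $(T,\pi,r,\mu)$ thus form a null semialgebraic set, on which some nonzero polynomial vanishes. For almost every $\mu$, this polynomial remains nonzero in $(T,\pi,r)$. Proposition 1 concludes the proof. ∎

### Proof of Theorem 3

(a) Take any normalised parameters that explain the profile. By (2), $X_{g,i}=\gamma_iV_{g,i}$ solves Step 1. Separation and (C1) make the solution unique. The first equation of (2) becomes

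$$\sum_{k\in g}W^g_{ik}z_{g,k}=\gamma_i^{-1}X_{g,i}-Y_{g,i}\quad\text{in }Z,\qquad i\in g.\tag{8}$$

The $n$ right-hand sides are linearly independent. Hence $W^g$ is invertible and every $z_{g,k}$ lies in $E_g$. Since $E_g\cap E_h=0$, Step 2 returns $z_{g,i}$.

By (8), the $2n$ vectors $X_{g,k},z_{g,k}$ span $E_g$, so they form a basis. Step 3 is the unique expansion of $Y_{g,i}$ in this basis. Every explanation therefore agrees with the output.

(b) Separation follows from Proposition 2. By (8) and the invertibility of $W^g$, the space $E_g$ is spanned by the vectors $V_{g,k},z_{g,k}$. For two groups, these are $4n$ vectors in a space of dimension $S-1\ge4n$. A maximal minor is a nonzero polynomial in $(z,V)$, so Proposition 1 applies.

(c) The $n-1$ vectors $z_{g,k}$, $k\ne i$, are linearly dependent in $Z$. Adding the coefficients of a dependence to row $i$ of $W^g$ preserves (3). ∎

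### Proof of Corollary 2

Theorem 3 identifies $\gamma_i$, the rewards $\beta_ir_i$ up to constants, and $\beta_i\mu_i/\beta_k$ for all partners $i,k$. For another explanation put $t_k=\tilde\beta_k/\beta_k$. Then $t_k=t_i\tilde\mu_i/\mu_i$ for every partner $k$ of $i$.

So $t$ takes the same value at the two ends of every walk of even length. In a connected graph that is not bipartite, such walks join all pairs of vertices. Hence $t$ is constant and $\tilde\mu=\mu$. Finally, $\tilde r_i=r_i/t$ up to a constant. ∎
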